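# The Simulation-Experimentation Trade-off Saturates for Learned Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $n$ simulated draws from a background and from a signal distribution, we must decide whether $m$ real observations contain any signal. The usual approach is *additive*: learn a kernel or classifier from the simulations, average the resulting score over the real data, and apply a threshold. It is known that real data can substitute for simulations. We show that for additive tests this substitution stops near $m=n$, however the score is trained. Specifically, we (a) prove that for every signal model with an unknown common background, an additive test using any $m$ implies a test for the underlying model with $O(n\log n)$ points per sample; (b) determine the minimax sample complexity of additive tests on $k$ symbols, where they need order $k^{2/3}$ simulations while other tests need only $\sqrt k$; and (c) construct problems where a constant number of simulations suffices but additive tests need arbitrarily many.

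## 1 Likelihood-Free Testing with Learned Scores

In likelihood-free inference the candidate distributions are accessible only through a simulator. Gerber and Polyanskiy [2] showed that the number $n$ of simulations can be traded against the number $m$ of real observations. Gerber, Jiang, Polyanskiy and Sun [1] extended the model to mixtures, analyzed a test based on maximum mean discrepancy (MMD) with a fixed kernel, and observed the trade-off empirically for trained kernels. They left a theory for data-dependent kernels open [1, Appendix I].

The authors of [1] also note that their test and all of their benchmarks share one form: each thresholds the average of a function learned from the simulations. They show that every such statistic comes from some kernel, and they train the kernel without using the real data. The limit of what better kernel learning can achieve in their framework is therefore the performance of the best additive test.

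**Contributions.** We prove lower bounds for all additive tests, with no restriction on architecture, training objective or computation. Theorem 3.1 applies to every family of kernels. It shows that, up to a logarithmic factor and a constant factor in separation, additive tests need as many simulations as if $m$ were equal to $n$. Theorem 3.3 removes the logarithm for discrete distributions and is sharp in the alphabet size, separation, signal rate and error probability. Proposition 3.4 shows that the loss relative to unrestricted tests can be unbounded. Thus, in general, reaching the full trade-off requires the score or the threshold to depend on the real data.

### 1.1 Mixed Likelihood-Free Hypothesis Testing

Let $\mathcal C$ be a class of pairs of distributions on a space $\mathcal X$. We observe independent i.i.d. samples $X,Y,Z$ of sizes $n,n,m$ from $P_X,P_Y,P_Z$, where $(P_X,P_Y)\in\mathcal C$ and $P_Z=(1-\nu)P_X+\nu P_Y$. For a signal rate $\delta\in(0,1]$, the problem of [1], without misspecification, is

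$$H_0:\nu=0\qquad\text{versus}\qquad H_1:\nu\in[\delta,1].\tag{mLFHT}$$

The *total error* of a test is the sum of its worst-case type-I and type-II error probabilities.

### 1.2 Unknown Common Backgrounds

Both simulators may produce many events that are irrelevant to the question being asked. We model this by the class

$$\mathcal C^+=\Big\{\big(\tfrac16P+\tfrac56R,\ \tfrac16Q+\tfrac56R\big):(P,Q)\in\mathcal C,\ R\text{ any distribution}\Big\}.$$

Classes defined by separation already contain such backgrounds. For any family $\mathcal K$ of bounded kernels, such as those realized by a given neural architecture, let

$$\mathcal P_{\mathcal K}(\epsilon)=\Big\{(P,Q):\sup_{K\in\mathcal K}\operatorname{MMD}_K(P,Q)\ge\epsilon\Big\}.$$

Since MMD is a seminorm of $P-Q$, we have $\mathcal P_{\mathcal K}(6\epsilon)^+\subseteq\mathcal P_{\mathcal K}(\epsilon)$.

## 2 Additive Test Statistics

**Definition 2.1.** A test is *additive* if it uses $X$, $Y$ and an independent random seed to choose a score $f:\mathcal X\to\mathbb R$ and a non-decreasing map $\phi:\mathbb R\to\{0,1\}$, and then outputs

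$$\phi\Big(\sum_{i=1}^m f(Z_i)\Big).$$

The procedure may know the class and all problem parameters. Apart from measurability, nothing is assumed about $f$.

The test of [1] has $f(z)=\frac1n\sum_i\big(K(z,Y_i)-K(z,X_i)\big)$ and a threshold computed from $X,Y$. It remains additive when $K$ is trained on the simulations, with or without sample splitting. The definition also covers rejecting when the $p$-value of [1, Algorithm 1] is small, the thresholding trick of [1, Section 4.3], Scheffé's test, and averaged classifier logits.

**Cancellation.** Suppose two datasets share most of their points, and an additive test accepts the first and rejects the second. Then the unshared points of the second have the larger total score. This comparison can be made without seeing the shared points. Our general lower bound arranges for all but $O(n\log n)$ distinct points to be shared.

## 3 Minimax Rates of Additive Testing

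### 3.1 A Lower Bound for Every Class

**Theorem 3.1 (Saturation).** *There is a universal constant $C$ with the following property. Let $\mathcal C$ be any class, $\delta\in(0,1]$ and $n,m\ge1$. Suppose an additive test with sample sizes $(n,m)$ solves (mLFHT) over $\mathcal C^+$ with total error at most $1/4$. Then there is a test for (mLFHT) over $\mathcal C$, at the same rate $\delta$, with sample sizes*

$$n'=m'=\lceil Cn\log(2n)\rceil$$

*and both error probabilities at most $1/8$. Its type-I guarantee holds whenever $P_Z=P_X$, even for pairs outside $\mathcal C$.*

The conclusion does not involve $m$. Any lower bound for arbitrary tests on the diagonal $m=n$ therefore yields a lower bound for additive tests at every $m$.

Let $n_{\mathsf{TS}}(\mathcal K,\epsilon)$ be the sample complexity of two-sample testing, that is, of testing $P=Q$ against $(P,Q)\in\mathcal P_{\mathcal K}(\epsilon)$ at total error $1/4$. Using a second sample from $Q$ as $Z$ turns the test of Theorem 3.1 into a two-sample test. This gives the following.

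**Corollary 3.2.** *For every family $\mathcal K$ of bounded kernels and every $m$ and $\delta$, an additive test with total error at most $1/4$ over $\mathcal P_{\mathcal K}(\epsilon)$ must have*

$$n\log(2n)\gtrsim n_{\mathsf{TS}}(\mathcal K,6\epsilon).$$

### 3.2 Sharp Bounds for Discrete Distributions

Let $\mathcal D(k,\epsilon)$ consist of all pairs of distributions on $k$ symbols with $\operatorname{TV}(P,Q)\ge\epsilon$. This is the natural class for unrestricted kernel learning, because the supremum of $\operatorname{MMD}_K$ over kernels with $K(x,x)\le1$ equals $2\operatorname{TV}$. Put

$$L=\log(1/\alpha),\qquad \rho=\min\Big\{\epsilon,\ \epsilon^2\sqrt{n/k},\ \epsilon^2n/k\Big\}.$$

**Theorem 3.3.** *There are universal constants $c,C>0$ such that the following holds for all $k\ge2$, $\epsilon\in(0,2^{-10}]$, $\delta\in(0,1]$ and $\alpha\in(0,1/100]$. Every additive test with total error at most $\alpha$ over $\mathcal D(k,\epsilon)$ satisfies*

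$$\min\{m,n\}\ \ge\ c\,\frac{L}{\delta^2\rho^2}.$$

*Conversely, such a test exists whenever this inequality holds with $C$ in place of $c$.*

In particular, even with unlimited real data, the least number of simulations that allows additive testing is of order

$$\frac{L}{\delta^2\epsilon^2}+\frac{\sqrt{kL}}{\delta\epsilon^2}+\Big(\frac{k^2L}{\delta^2\epsilon^4}\Big)^{1/3}.$$

### 3.3 The Gap to Unrestricted Tests

**A polynomial gap.** Fix $\epsilon$ and $\alpha$, take $\delta=1$, and consider $n\le k$. The first row below is known [2, 3, 6, 7]; see [3, Table 2]. The second row is Theorem 3.3.

| Tests | Feasible sample sizes | Fewest simulations |
|---|---|---|
| Unrestricted | $mn^2\gtrsim k^2$ and $n\gtrsim\sqrt k$ | $k^{1/2}$ |
| Additive | $\min\{m,n\}\,n^2\gtrsim k^2$ | $k^{2/3}$ |

The regions agree for $m\le n$. Beyond that point the optimal curve continues until $m\asymp k$, while additive tests stop improving.

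**Larger gaps.** Other classes show a much greater loss. The second example below satisfies the bounded density assumption of [1].

**Proposition 3.4.** *Take $\delta=1$, total error $1/4$, and any integer $d\ge2$.*

*(a) There is a class on a finite space that can be tested with $n=O(1)$ and $m=O(d)$, but on which additive tests need $n\gtrsim d/\log d$ for every $m$.*

*(b) There is a class on $\{0,1\}^d$, with densities at most $2$ relative to the uniform distribution, that can be tested with no simulations and $m=d+2$, but on which additive tests with $n<d$ need $m\ge\frac14(2^{d-n}-1)^{1/3}$.*

### 3.4 Relation to Prior Results

**Likelihood-Free Hypothesis Testing.** The minimax lower bounds of [1, 2, 3] hold for all tests, so they cannot exhibit these gaps. An asymmetric variant of the problem is studied in [14]. We know of no earlier lower bound that separates additive from unrestricted likelihood-free tests uniformly in $m$.

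**Classifier-Based Tests.** Learned kernels and scores are widely used in two-sample testing [4, 5]. The work closest to ours is by Gerber, Han and Polyanskiy [3]. For discrete distributions with $\delta=1$ and $m\le n$, they prove that a classifier trained on simulations is optimal. That case of Theorem 3.3 is theirs, and our upper bound uses their classifier. For $m>n$ they change the construction and train on part of $Z$. Theorem 3.3 shows that this change is necessary, even if real-valued scores are allowed.

**Techniques.** The moment matching in Lemma B.1 follows lower bounds for estimating unseen species [8, 9]. The hard instance for Theorem 3.3 hides light symbols behind shared heavy ones, as in closeness testing [10, 11]. Proposition 3.4(b) adapts the statistical query lower bound for parities [13]. The new ingredients are the cancellation reduction in Appendix B.2 and the anti-concentration argument in Appendix C.2. Both work in regimes where the full data do distinguish the hypotheses.

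## 4 Conclusion

In the presence of an unknown common background, kernels trained only on simulations cannot follow the simulation-experimentation trade-off far beyond $m=n$. We proved this for every class up to a logarithmic factor (Theorem 3.1) and for discrete distributions up to constants (Theorem 3.3). When simulations are the scarce resource, using real data in training can save a polynomial or even unbounded factor. All proofs are in the Appendix.

## References

[1] P. R. Gerber, T. Jiang, Y. Polyanskiy, R. Sun. Kernel-based tests for likelihood-free hypothesis testing. *NeurIPS*, 2023. arXiv:2308.09043.

[2] P. R. Gerber, Y. Polyanskiy. Likelihood-free hypothesis testing. arXiv:2211.01126.

[3] P. R. Gerber, Y. Han, Y. Polyanskiy. Minimax optimal testing by classification. *COLT*, 2023. arXiv:2306.11085.

[4] F. Liu, W. Xu, J. Lu, G. Zhang, A. Gretton, D. J. Sutherland. Learning deep kernels for non-parametric two-sample tests. *ICML*, 2020.

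[5] J. M. Kübler, W. Jitkrittum, B. Schölkopf, K. Muandet. A witness two-sample test. *AISTATS*, 2022.

[6] B. Bhattacharya, G. Valiant. Testing closeness with unequal sized samples. *NeurIPS*, 2015.

[7] I. Diakonikolas, T. Gouleakis, D. M. Kane, J. Peebles, E. Price. Optimal testing of discrete distributions with high probability. *STOC*, 2021.

[8] G. Valiant, P. Valiant. Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. *STOC*, 2011.

[9] Y. Wu, P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 2019.

[10] P. Valiant. Testing symmetric properties of distributions. *SIAM Journal on Computing*, 2011.

[11] S.-O. Chan, I. Diakonikolas, G. Valiant, P. Valiant. Optimal algorithms for testing closeness of discrete distributions. *SODA*, 2014.

[12] S. J. Montgomery-Smith. The distribution of Rademacher sums. *Proceedings of the AMS*, 1990.

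[13] M. Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 1998.

[14] G. Kumar, Y. Pote, J. Scarlett. Asymmetric likelihood-free hypothesis testing. arXiv:2610.29798.

# Appendix

## A Notation

The symbols $\lesssim,\gtrsim,\asymp$ and $O(\cdot)$ hide universal constants, except where parameters are declared fixed. We write $[k]=\{1,\dots,k\}$ and $s=\min\{m,n\}$. We use the bounds

$$\operatorname{TV}(\operatorname{Poi}(a),\operatorname{Poi}(b))\le\min\big\{|a-b|,\ |a-b|/\sqrt b\big\}.\tag{1}$$

The first follows by coupling. The second follows from Pinsker's inequality and $\operatorname{KL}(\operatorname{Poi}(a)\|\operatorname{Poi}(b))\le(a-b)^2/b$.

## B Proof of Theorem 3.1

### B.1 Hiding a Diffuse Component

A *design* is a probability distribution on finitely many sites: one *filler*, one *dust* site, and any number of *atoms*. The dust and each atom have a color in $\{0,1\}$. Later, an atom will return the same data point each time it is drawn, while the dust will return a fresh one.

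The *pattern* of a sequence of sites records which positions are filler and partitions the other positions into colored blocks. Draws of the same atom form one block, and each draw of the dust forms its own block. The pattern does not say whether a singleton block came from an atom or from the dust. *Mirroring* a design or a pattern exchanges the two colors.

**Lemma B.1.** *For each $n\ge1$ there is a random design such that:*

1. *the dust has color $1$ and mass exactly $1/5$;*
2. *the expected number of atoms is $O(n\log(2n))$;*
3. *if $\pi$ is the law of the pattern of $2n$ conditionally i.i.d. draws, and $\bar\pi$ is the law of its mirror image, then $\operatorname{TV}(\pi,\bar\pi)\le1/20$.*

*Proof.* Let $t=1000n$, $D=\lceil\log_2(1000t)\rceil$ and $\kappa=10^{-4}$. For integers $-D<j\le D$ put

$$x_j=\frac1{4D^2}+1-\cos\frac{\pi j}{D}.$$

The even indices and the odd indices each give $D$ equally spaced angles. Summing a trigonometric polynomial of degree below $D$ over either set gives $D$ times its constant coefficient. Hence

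$$\sum_{j\text{ even}}x_j^l=\sum_{j\text{ odd}}x_j^l\qquad(0\le l<D).\tag{2}$$

Let $\Sigma_0$ and $\Sigma_1$ be the sums of $1/x_j$ over even and odd $j$. The term $j=0$ gives $\Sigma_0\ge4D^2$, and $x_j\ge2j^2/D^2$ gives $\Sigma_1\le\pi^2D^2/8$. So $\theta:=1-\Sigma_1/\Sigma_0\ge2/3$. Define

$$h=\frac t{5\theta}\le0.3t,\qquad\lambda_j=\kappa Dx_j,\qquad\mu_j=\frac{h}{\Sigma_0x_j\lambda_j}.$$

Note that $\kappa/(4D)\le\lambda_j\le\Lambda:=3\kappa D$.

*The design.* We assign rates that sum to $t$, and divide by $t$ to obtain masses. Independently for each $j$, create $\operatorname{Poi}(\mu_j)$ atoms of rate $\lambda_j$ and color $j\bmod2$. Give the dust color $1$ and rate $\theta h=t/5$. Give the filler the remaining rate $F$. If $F<0$, delete all atoms and give the filler rate $4t/5$ instead. This ensures the first property.

For $e\in\{0,1\}$ and $l\ge1$ set

$$p_{e,l}=\sum_{j\equiv e\ (\mathrm{mod}\ 2)}\mu_j\lambda_j^l+\theta h\,\mathbf 1\{e=l=1\}.$$

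Then $p_{0,1}=p_{1,1}=h$, and (2) gives $p_{0,l}=p_{1,l}$ for $2\le l\le D+1$. Also $0\le p_{e,l}\le h\Lambda^{l-1}$ for every $l$. The expected number of atoms is at most $2h/\min_j\lambda_j\le8hD/\kappa$, which proves the second property. Moreover,

$$\mathbb EF=t-2h\ge0.4t,\qquad\operatorname{var}F=\sum_j\mu_j\lambda_j^2=\frac{2\kappa hD^2}{\Sigma_0}\le0.15\kappa t.$$

*The pattern.* Take $\operatorname{Poi}(t)$ draws. Record the number of filler draws and the number $N_{e,r}$ of blocks of color $e$ and size $r$.

Compare this with an idealized experiment in which atoms are never deleted and the filler count is an independent $\operatorname{Poi}(\mathbb EF)$ variable. By (1) and Chebyshev's inequality, the two records differ in total variation by at most

$$\frac{\operatorname{var}F}{(\mathbb EF)^2}+\sqrt{\frac{\operatorname{var}F}{\mathbb EF}}\le\frac1{100}.$$

In the idealized experiment, Poisson thinning shows that the $N_{e,r}$ are independent Poisson variables. Expanding $e^{-\lambda_j}$, their means are

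$$\varphi_{e,r}=\sum_{l\ge r}\frac{(-1)^{l-r}p_{e,l}}{r!\,(l-r)!}.$$

The terms with $l\le D+1$ agree for the two colors. Since $2e\Lambda\le D/2$,

$$\sum_{r\ge1}|\varphi_{0,r}-\varphi_{1,r}|\le h\sum_{l\ge D+2}\frac{2^l\Lambda^{l-1}}{l!}\le2h\sum_{l>D}\Big(\frac{2e\Lambda}{l}\Big)^l\le2h\,2^{-D}\le\frac1{1000}.$$

By (1), the idealized record is within $1/500$ of its mirror image.

By exchangeability, the pattern given the record is a uniformly random arrangement, and this operation commutes with mirroring. The number of draws is independent of the design and is below $2n$ with probability at most $1/500$. Keeping the first $2n$ draws gives

$$\operatorname{TV}(\pi,\bar\pi)\le2\Big(\frac1{100}+\frac1{500}\Big)+\frac1{500}<\frac1{20}.\qquad\square$$

### B.2 The Reduction

We are given samples from $P=P_X$, $Q=P_Y$ and $P_Z$. A *fresh point of color $0$* is an unused sample from $P$, and a *fresh point of color $1$* is an unused sample from $P_Z$. Fix any $x_*\in\mathcal X$. We construct two artificial testing problems, called worlds, that share their simulated data.

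1. Draw a pattern $\omega$ from the distribution proportional to $\min\{\pi,\bar\pi\}$. This distribution is invariant under mirroring, and is at most $\frac{20}{19}\pi$ and at most $\frac{20}{19}\bar\pi$.
2. For world $0$, draw a design and a sequence of $2n$ sites from the law in Lemma B.1, conditioned on having pattern $\omega$. For world $1$, do the same independently with the mirrored law.
3. Assign to each block of $\omega$ a fresh point of its color, and assign $x_*$ to the filler. This produces points $W_1,\dots,W_{2n}$. In each world, place every atom that was drawn at the point of its block, and every other atom at a fresh point of its color. Let $A_e$ be the distribution of the location of a site in world $e$, conditioned on that site not being the dust.
4. Independently for $i\le n$, let $X_i'$ be an unused sample from $P$ with probability $1/6$, and $W_i$ otherwise. Let $Y_i'$ be an unused sample from $Q$ with probability $1/6$, and $W_{n+i}$ otherwise. Train the additive test on $(X',Y')$ to obtain $f$ and $\phi$.
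5. Draw $M\sim\operatorname{Bin}(m,2/3)$. For $e=0,1$, let $S_e$ be the sum of $f$ over $M$ independent draws from $A_e$. Output $\mathbf 1\{S_1>S_0\}$.

Step 5 uses no further input, because $A_0$ and $A_1$ are known finitely supported distributions. By Lemma B.1 and the bounds in step 1, the procedure uses $O(n\log(2n))$ input points in expectation.

**Under the null.** If $P_Z=P$, colors do not affect the distribution of locations. Mirroring $\omega$ and both worlds, and then exchanging the worlds, preserves the joint law in steps 1 and 2. Hence $(W,A_0,A_1)$ has the same law as $(W,A_1,A_0)$. It follows that $(S_0,S_1)$ is exchangeable, so $\mathbb P(S_1>S_0)\le1/2$.

**Under the alternative.** Suppose $(P,Q)\in\mathcal C$ and $P_Z=(1-\nu)P+\nu Q$ with $\nu\ge\delta$. Define

$$R_0=\tfrac15P_Z+\tfrac45A_0,\qquad R_1=\tfrac15P+\tfrac45A_1,$$

and let $(P_e,Q_e)=(\frac16P+\frac56R_e,\ \frac16Q+\frac56R_e)\in\mathcal C^+$.

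If $\omega$ had law $\pi$, then given the design and atom locations of world $0$, the $W_i$ would be i.i.d. from $R_0$. Thus $(X',Y')$ would be valid simulations from $(P_0,Q_0)$. The same holds for world $1$ with $\bar\pi$. Using the actual law of $\omega$ increases the probability of any event by a factor of at most $20/19$.

The null distribution in world $0$ and the rate-$\nu$ alternative in world $1$ are

$$P_0=\tfrac16P+\tfrac16P_Z+\tfrac23A_0,\qquad(1-\nu)P_1+\nu Q_1=\tfrac16P+\tfrac16P_Z+\tfrac23A_1.$$

For the analysis only, let $S$ be the sum of $f$ over $m-M$ independent draws from $(P+P_Z)/2$. Then $S+S_0$ and $S+S_1$ are realizations of the test statistic under these two distributions. Since $\phi$ is non-decreasing,

$$\mathbb P(S_1\le S_0)\le\mathbb P\big(\phi(S+S_0)=1\big)+\mathbb P\big(\phi(S+S_1)=0\big)\le\frac{20}{19}\cdot\frac14=\frac5{19}.$$

Finally, stop and output $0$ if the procedure needs more than $100$ times our bound on its expected number of inputs. It then outputs $1$ with probability at most $0.5$ under the null and at least $0.7$ under the alternative. Repeat it a sufficiently large constant number of times, and reject if more than $60\%$ of the runs output $1$. Both error probabilities are then at most $1/8$. $\square$

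## C Proof of Theorem 3.3

Put $\ell=\lfloor k/2\rfloor\ge k/3$. Identify $2\ell$ of the symbols with $[\ell]\times\{\pm1\}$, and call the two coordinates the *cell* and the *sign*. Throughout the lower bounds, $\eta$ is uniform on $\{\pm1\}^\ell$.

### C.1 An Anti-Concentration Bound

The following is the blocking argument of [12].

**Lemma C.1.** *Let $w$ have at most $s$ nonzero entries, let $\xi_i$ be independent fair signs, and let $0<\lambda\le1/\sqrt8$. Then*

$$\mathbb P\Big(\sum_iw_i\xi_i\ge\lambda\|w\|_1\Big)\ge11^{-1-8s\lambda^2}.$$

*Proof.* Put $u=\lceil8s\lambda^2\rceil\le s$, and split the nonzero entries into at most $u$ groups of size at most $2s/u$. The sum over a group $G$ has fourth moment at most $3\|w_G\|_2^4$. By the Paley–Zygmund inequality and symmetry, with probability at least $3/32>1/11$ this sum is at least

$$\tfrac12\|w_G\|_2\ge\sqrt{u/(8s)}\,\|w_G\|_1\ge\lambda\|w_G\|_1.$$

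The groups are independent, and the claim follows. $\square$

### C.2 Lower Bound for $n\le\ell$

**Constructing hard instances.** Let $N=4n$, and draw $(h_j,\zeta_j)_{j\le N}$ independently and uniformly from $[\ell]\times\{\pm1\}$. Every draw in $X$, $Y$ or $Z$ is *heavy* with probability $1-2\epsilon$ and *light* otherwise.

- A heavy draw picks a uniform index $J\in[N]$ and has cell $h_J$. With probability $1/2$ it is *tied* and has sign $\zeta_J$. Otherwise it has an independent fair sign.
- A light draw picks a uniform cell $c$. Its sign is fair under $P_X$ and equals $\eta_c$ under $P_Y$.

Every such pair has $\operatorname{TV}(P_X,P_Y)=\epsilon$.

We couple $\nu=0$ with $\nu=\delta$ by *marking* each light draw of $Z$ with probability $\delta$. A marked draw in cell $c$ has a fair sign under $H_0$ and sign $\eta_c$ under $H_1$. Unmarked light draws have fair signs. Everything except the signs of marked draws is shared by the two hypotheses.

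It suffices to bound the sum of the errors averaged over this prior, so we may fix the seed of the test. Write its score as $f(c,\sigma)=a_c+b_c\sigma$.

**Step 1: light draws cannot be recognized.** Call $Y_i$ *free* if it is heavy, is not tied, and its index $J_i$ is used by no other draw in $X$ or $Y$. Let $I$ be the set of $i$ for which $Y_i$ is light or free, and let $\mathcal G=\sigma(X,Y,I)$. We claim that

$$\mathbb P(Y_i\text{ is light}\mid\mathcal G)\le32\epsilon.\tag{3}$$

Condition on $\eta$, on $\zeta$, on all variables belonging to the other $2n-1$ simulated draws, and on $h_j$ for the indices they use. At least half of the indices are unused, and their cells are still uniform. For any symbol $y$, the conditional probability that $Y_i=y$ and $Y_i$ is light is at most $2\epsilon/\ell$. The conditional probability that $Y_i=y$ and $Y_i$ is free is at least

$$(1-2\epsilon)\cdot\frac12\cdot\frac12\cdot\frac1{2\ell}\ge\frac1{16\ell}.$$

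On the event $i\in I$, draw $i$ does not affect whether any other draw is free. So on that event $(X,Y,I)$ is determined by $Y_i$ and the conditioning variables. Taking the ratio of the two bounds proves (3).

**Step 2: decomposing the statistic.** Let $c_i$ be the cell of $Y_i$. For free $i$, let $M_i$ count the tied draws of $Z$ with index $J_i$, and put $w_i=b_{c_i}M_i$. Call a cell *exposed* if it contains a light draw of $Y$.

Let $\mathcal H$ be generated by all the variables except three collections of signs:

- $\zeta_{J_i}$ for free $i$;
- $\eta_c$ for unexposed cells $c$;
- the signs of marked draws under $H_0$.

Which signs belong to these collections is determined by types, indices, cells and marks, all of which are independent of the signs. Also, $X$ and $Y$ do not involve these signs. Given $\mathcal H$, the maps $f,\phi$ are therefore fixed and the excluded signs are independent and fair.

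Under the two hypotheses, the statistic equals

$$T_0=A+H+S_0,\qquad T_1=A+H+S_1+B,\qquad\text{where } H=\sum_{i\text{ free}}w_i\zeta_{J_i}.$$

Here $S_0$ collects the sign terms of all marked draws under $H_0$. Under $H_1$, the sign terms of marked draws give $S_1$ in unexposed cells and $B$ in exposed cells. The remainder $A$ and the term $B$ are $\mathcal H$-measurable. Given $\mathcal H$, each of $S_0,S_1$ is symmetric and independent of $H$.

If $\phi(A)=1$, the test errs under $H_0$ whenever $H+S_0\ge0$, which has conditional probability at least $1/2$. If $\phi(A)=0$, it errs under $H_1$ whenever $S_1\le0$ and $H\le-|B|$. In either case, averaging over $\mathcal H$ gives

$$\alpha\ge\tfrac12\,\mathbb P(H\ge|B|).\tag{4}$$

**Step 3: comparing $B$ with $w$.** Set $\lambda=2^{15}\delta\epsilon^2n/\ell\le2^{-5}$. We show that

$$\mathbb P\big(|B|\le\lambda\|w\|_1\big)\ge\tfrac12.\tag{5}$$

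Let $r=\lfloor256N/m\rfloor$, and let $\tau$ be the $(r+1)$-th largest of $(|b_{c_i}|)_{i\in I}$, with $\tau=0$ if $|I|\le r$. Put

$$v_i=\min\{|b_{c_i}|,\tau\},\qquad V=\sum_{i\in I}v_i.$$

These quantities are $\mathcal G$-measurable. We have $V\ge(r+1)\tau\ge256N\tau/m$, and at most $r$ indices in $I$ have $|b_{c_i}|>\tau$.

Let $D_i$ count the marked draws of $Z$ in cell $c_i$. Given the prior variables and all variables of the simulated draws, its mean is $2\epsilon\delta m/\ell$. Also $|B|\le\sum_{i\text{ light}}|b_{c_i}|D_i$. We make four estimates; the first, second and fourth are trivial when $V=0$.

1. By (3) and Markov's inequality, $\sum_{i\text{ free}}v_i\ge V/2$ except with probability $64\epsilon\le1/16$.
2. Condition on the prior and simulation variables, and suppose the first estimate holds. Then $\sum_{i\text{ free}}v_iM_i$ is a sum of $m$ independent variables in $[0,\tau]$, with total mean $\mu\ge mV/(8N)\ge32\tau$. By Chebyshev's inequality it is below $\mu/2$ with probability at most $4\tau/\mu\le1/8$. Otherwise $\|w\|_1\ge mV/(64n)$.
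3. By (3), the probability that some light $i$ has both $|b_{c_i}|>\tau$ and $D_i\ge1$ is at most $64r\delta\epsilon^2m/\ell\le2\lambda\le1/16$.
4. By (3) and Markov's inequality, $\sum_{i\text{ light}}v_iD_i\le2^9\delta\epsilon^2mV/\ell$ except with probability $1/8$.

Outside these exceptional events, whose total probability is at most $3/8$,

$$|B|\le2^9\delta\epsilon^2mV/\ell\le\lambda\|w\|_1.$$

This proves (5).

**Step 4: conclusion.** The vector $w$ is $\mathcal H$-measurable and has at most $s=\min\{m,n\}$ nonzero entries. Combining (4), (5) and Lemma C.1 yields

$$\alpha\ge\tfrac1{44}\,11^{-8s\lambda^2}.$$

As $\alpha\le1/100$, this gives $s\lambda^2\gtrsim L$. Since $\lambda\asymp\delta\rho$ when $n\le\ell$, the lower bound follows.

### C.3 Lower Bound for $n>\ell$

This case does not use additivity, and follows the conditional second moment method of [1, Appendix E]. Here $\rho^2\asymp\min\{\epsilon^2,\epsilon^4n/\ell\}$.

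Let $U_t$ choose a uniform cell $c$ and then a sign with mean $t\eta_c$, so that $\operatorname{TV}(U_t,U_{t'})=|t-t'|/2$. Put $\beta=2\epsilon$. For $|t|\le\beta$ and $0\le n_0\le n$ we claim that

$$\Delta:=\operatorname{KL}\Big(\mathbb E_\eta\big[U_\beta^{\otimes n_0}\otimes U_t^{\otimes s}\big]\ \Big\|\ \mathbb E_\eta\big[U_\beta^{\otimes n_0}\big]\otimes U_0^{\otimes s}\Big)\le st^2\min\Big\{1,\frac{3n\beta^2}{\ell}\Big\}.\tag{6}$$

The cells have the same law on both sides, and given the cells the divergence is a sum over $c$. Suppose cell $c$ holds $a$ draws from the first sample and $b$ from the second. Let $\xi,\xi'$ be independent draws from the posterior of $\eta_c$ given the $a$ signs.

The quantity $g=\mathbb E\xi\xi'$ is the expected squared posterior mean. By Pinsker's inequality it is at most twice the mutual information between $\eta_c$ and those signs, so $0\le g\le2a\beta^2$. The contribution of the cell is at most

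$$\log(1+\chi^2)=\log\mathbb E(1+t^2\xi\xi')^b\le\log\big(\cosh(bt^2)+g\sinh(bt^2)\big).$$

This is at most $bt^2$, and also at most $b^2t^4/2+2ab\beta^2t^2$. Sum over cells, using $\sum\mathbb Eb=s$, $\sum\mathbb Eb^2\le s+s^2/\ell\le2sn/\ell$ and $\sum\mathbb Eab\le sn/\ell$. This proves (6).

Under $H_0$ take $(P_X,P_Y,P_Z)=(U_0,U_\beta,U_0)$. Under $H_1$ take:

| Case | $(P_X,P_Y,P_Z)$ | $\nu$ | $t$ | $n_0$ |
|---|---|---|---|---|
| $m\le n$ | $(U_0,U_\beta,U_t)$ | $\delta$ | $\delta\beta$ | $n$ |
| $m>n$, $\delta\le1/2$ | $(U_t,U_\beta,U_0)$ | $\delta$ | $-\delta\beta/(1-\delta)$ | $n$ |
| $m>n$, $\delta>1/2$ | $(U_\beta,U_0,U_0)$ | $1$ | $\beta$ | $0$ |

All pairs belong to $\mathcal D(k,\epsilon)$, and $|t|\le\min\{\beta,2\delta\beta\}$. Hence $\Delta\lesssim s\delta^2\rho^2$.

The Hellinger affinity $\int\sqrt{dP\,dQ}$ is symmetric, multiplicative over products, and at least $e^{-\operatorname{KL}(P\|Q)/2}$. In the first two cases, the affinity between the averaged data laws is therefore at least $e^{-\Delta/2}$. In the third case, the $X$ and $Y$ factors each have affinity at least $e^{-\Delta/2}$. The sum of the errors is at least half the squared affinity, so $\alpha\ge\frac12e^{-2\Delta}$ in every case. Thus $s\delta^2\rho^2\gtrsim L$.

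### C.4 Upper Bound

We use [3, Proposition 2], together with the two-sample rate in [3, Table 2]. These state the following for a pair in $\mathcal D(k,\epsilon)$. Take independent samples of sizes $\operatorname{Poi}(n)$, and let $S$ contain the symbols that occur more often in $Y$ than in $X$, breaking ties by fair coins. Then $P_Y(S)-P_X(S)\ge c_0\rho$ with probability at least $1-\alpha$, provided

$$n\ge C_0\Big(\frac{L+\sqrt{kL}}{\epsilon^2}+\Big(\frac{k^2L}{\epsilon^4}\Big)^{1/3}\Big),$$

where $c_0,C_0$ are universal.

Our hypothesis implies $n\rho^2\ge CL$. For large $C$, this gives the displayed condition with $n/4$ and $\alpha/8$ in place of $n$ and $\alpha$. Two $\operatorname{Poi}(n/4)$ sample sizes fit into the first halves of $X$ and $Y$ except with probability $\alpha/8$. So, with probability at least $1-\alpha/4$, we obtain a set with $P_Y(S)-P_X(S)\ge c_1\rho$ for a universal $c_1>0$.

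Reject when the frequency of $S$ in $Z$ exceeds its frequency in the second half of $X$ by at least $c_1\delta\rho/2$. This test is additive. Given a successful $S$, Hoeffding's inequality bounds each error probability by $2\exp(-c_2s\delta^2\rho^2)\le\alpha/4$. The total error is at most $\alpha$. $\square$

## D Proof of Proposition 3.4

**(a)** Let $m_0=3000d$ and take a prime $q\ge50m_0^2$. For a polynomial $a$ over $\mathbb F_q$ of degree less than $d$, let $G_a\subset\mathbb F_q^2$ be its graph and $U_a$ the uniform distribution on $G_a$. Put $\mathcal C=\{(U_a,U_b):a\ne b\}$. The required class is $\mathcal C^+$.

*An unrestricted test.* List the graphs that contain at least $m_0/12$ distinct points among the first $m_0$ real observations. Two graphs share fewer than $d$ points. Thus $24$ listed graphs would cover at least $2m_0-276d>m_0$ observed points, and so the list has fewer than $24$ members.

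Under $H_1$ each observation comes from $U_b$ with probability $1/6$. With probability at least $0.98$, there are at least $m_0/12$ such observations and they are distinct, so $G_b$ is listed. Moreover,

$$P_Z(G_b)-P_X(G_b)=\tfrac16\big(1-U_a(G_b)\big)\ge\tfrac17.$$

Using $X$ and fresh real observations, reject if the frequencies of some listed graph differ by more than $1/14$. By Hoeffding's inequality and a union bound, a constant number of each gives total error at most $1/4$.

*Additive tests.* Consider testing over $\mathcal C$ with $N\le d/2$ points in each of the three samples. Draw $a,b$ independently and uniformly; they coincide with probability $q^{-d}$. Except with probability $9N^2/(2q)$, all first coordinates are distinct. On that event, each polynomial is evaluated at no more than $d$ distinct points, so the second coordinates are i.i.d. uniform under either hypothesis. Every test therefore has total error at least

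$$1-\frac{9N^2}{2q}-2q^{-d}>\frac14.$$

Theorem 3.1 now forces $\lceil Cn\log(2n)\rceil>d/2$, so $n\gtrsim d/\log d$.

**(b)** Let $P_X=\mu$ be uniform on $\mathbb F_2^d$. Let $P_Y$ have $\mu$-density $1+(-1)^{a\cdot x}$ for an unknown $a\ne0$. The test that rejects when $Z$ fails to span $\mathbb F_2^d$ has total error at most $2^{d-m}$.

For the lower bound, draw $a$ uniformly. Given $X,Y$ and the seed, $a$ is uniform on a set of at least $M=2^{d-n}-1$ vectors. Choose a power of two $J\in(M^{1/3}/2,M^{1/3}]$. Sort the points of $\mathbb F_2^d$ by their score, and divide them into $J$ consecutive blocks $B_j$ of equal size.

The Kolmogorov distance between the laws of $f$ under $P_X$ and $P_Y$ is at most

$$\frac1J+\sum_{j=1}^J\Big|\int_{B_j}(-1)^{a\cdot x}\,d\mu(x)\Big|.$$

By Parseval's identity, each integral has posterior mean square at most $1/(JM)$. The posterior mean of the display is therefore at most $1/J+\sqrt{J/M}\le3M^{-1/3}$.

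Kolmogorov distance is subadditive under convolution. Hence the total error of an additive test is at least $1-3mM^{-1/3}$, and total error $1/4$ requires $m\ge M^{1/3}/4$. $\square$

## E Limitations and Future Directions

Theorem 3.1 is stated at constant error probability, and we do not know whether its logarithmic factor is necessary for some class.

The backgrounds in Appendices B and C.2 have atoms, and need not obey a fixed density bound. Some such freedom is needed for the gap on $k$ symbols: additive tests are optimal at $\delta=1$ when all probabilities are $O(1/k)$ [3]. Proposition 3.4(b) shows that bounded densities do not remove the gap for every class.

Our bounds concern a single thresholded score. Analyses that fit a histogram of the score lie between additive and unrestricted tests, and the number of bins needed to recover the full trade-off remains open.
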